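\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How many demonstrations does a bounded-gain controller need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine how many expert demonstrations are needed before they can be combined into a feedback law whose gain is bounded independently of their length. The plant is single-input and feedback linearizable, with $n\ge2$ states. The expert is smooth, exponentially stabilizing, and nonlinear near the origin. The feedback must keep the state a combination of the demonstrations with bounded coefficients. For each expert we find an exact threshold. With at least that many demonstrations, least squares succeeds for almost all initial states. With fewer, every controller fails on an open set of initial states. Counting the trivial demonstration, the largest threshold is $\lfloor 3n/2\rfloor+1$ over all experts and $n+\log_{27/4}n+O(\log\log n)$ over generic experts. It is never $n+1$, the number used by Sultangazin, Pannocchi, Fraile, and Tabuada under an affine independence hypothesis. For $n\ge3$, we give an open set of experts whose long demonstrations violate that hypothesis almost surely.
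\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
After feedback linearization, linear combinations of solutions are again solutions. Sultangazin, Pannocchi, Fraile, and Tabuada \cite{SPFT} use this fact to learn a stabilizing controller from $n+1$ sufficiently long demonstrations, one of which rests at the origin. Their controller writes the current state as a combination of the current states of the demonstrations and applies the same combination of their inputs. The count $n+1$ is attractive because it does not depend on how nonlinear the expert is.

The construction requires the demonstrations to be affinely independent at every instant. At the initial instant this is generic, and a linear expert preserves it. A nonlinear expert need not. Products of its slow modes can outlast its fast modes, and their oscillations can repeatedly flatten the convex hull of the demonstrations. A controller can follow such a collapse only with a large gain. We ask how many additional demonstrations prevent this, and whether a better controller could manage with fewer.

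\subsection{Related work}
The closest work is \cite{SPFT}. Its stability theorems assume affine independence along the demonstrations and give neither a bound on the gain nor a lower bound on the number of demonstrations. When more than $n+1$ are available, it selects $n+1$ of them through a triangulation. A version for unknown plants appears in \cite{SFT}.

\emph{Policy-fitting methods} such as \cite{Palan,Havens} fit a time-invariant linear policy under optimality or stability constraints. \emph{Statistical analyses} bound the sample complexity of imitation under stability assumptions \cite{Tu}, or give lower bounds when the plant is unknown \cite{Simchowitz,Koochakzadeh}. Our obstruction is of a different kind, since the plant is known and the data are exact. We are not aware of an earlier determination of the threshold studied here.

Several of our tools are borrowed. Matching the second moments of a family of trajectories by time-varying linear feedback is familiar from probabilistic movement primitives \cite{ProMP} and covariance steering \cite{CGP}, and Lemma~\ref{lem:ls} is an instance of it. We expand the demonstrations using normal forms \cite{Sternberg,Chen}, or equivalently Koopman eigenfunctions \cite{KR}. The convergence of linear flows on Grassmannians to invariant tori is classical for Riccati equations \cite{Shayman}. The dimension count in our upper bound is in the spirit of \cite{Sontag}.

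\subsection{Contributions}
We consider single-input plants with $n\ge2$ and smooth experts whose closed loop has a Hurwitz linearization. We call the initial states of $M$ demonstrations \emph{admissible} if some feedback keeps the state a bounded combination of the demonstrations, with bounds on the coefficients and on the gain that do not depend on their length. The precise definition is in Section~\ref{sec:problem}. We prove the following.
\begin{itemize}
\item Each expert $\kappa$ has a threshold $M(\kappa)\ge n+2$, computed from its Taylor expansion at the origin. If $M\ge M(\kappa)$, almost all initial states are admissible, and least squares gives a stabilizing controller (Theorem~\ref{th:upper}). If $M<M(\kappa)$ and $\kappa$ is not linear near the origin, an open set of initial states is inadmissible (Theorem~\ref{th:lower}).
\item The largest threshold is exactly $\lfloor3n/2\rfloor+1$ (Theorem~\ref{th:worst}).
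\item Among generic experts, the largest threshold is exactly $n+1+d_n$, where $d_n$ is defined by a count of monomials. It equals $n+2$ precisely when $n\le7$, and $d_n=\log_{27/4}n+O(\log\log n)$ (Theorem~\ref{th:generic}).
\item For $n\ge3$ and an open set of experts, almost surely every $n+1$ of the demonstrations become affinely dependent infinitely often (Theorem~\ref{th:as}).
\end{itemize}
Thus no fixed number of extra demonstrations guarantees admissibility almost surely in all dimensions, even for generic experts.

\section{Problem Statement and Preliminaries}

\subsection{Notations and basic definitions}
We write $\|\cdot\|$ for Euclidean and induced norms, and $Z^+=Z^T(ZZ^T)^{-1}$ for a matrix $Z$ of full row rank. Smooth means $C^\infty$, and ``almost every'' refers to Lebesgue measure. The distance between two subspaces is the norm of the difference of their orthogonal projections. We use the standard dimension theory of semialgebraic sets \cite{BCR}. In particular, the image of a smooth semialgebraic map has dimension equal to the maximal rank of its differential.

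\subsection{Problem Statement}\label{sec:problem}
Throughout, $n\ge2$. In linearizing coordinates the plant is a chain of integrators:
\begin{equation}\label{eq:plant}
\dot z=Az+Bv,\qquad\text{that is,}\qquad \dot z_1=z_2,\ \dots,\ \dot z_{n-1}=z_n,\ \dot z_n=v .
\end{equation}
An \emph{expert} is a smooth function $\kappa$, defined on an open set containing the origin, such that $\kappa(0)=0$ and $A+B\,D\kappa(0)$ is Hurwitz. We denote its region of attraction by $\Omega$. We call $\kappa$ \emph{nonlinear} if it is not linear on any neighborhood of the origin.

As in \cite{SPFT}, the $M$ demonstrations include the trivial one. The other $N=M-1$ are solutions $(z^i,v^i)$ of \eqref{eq:plant} with $v^i=\kappa(z^i)$. We collect them in the matrices:
\[
Z(t)=\begin{bmatrix}z^1(t)&\cdots&z^N(t)\end{bmatrix},\qquad
V(t)=\begin{bmatrix}v^1(t)&\cdots&v^N(t)\end{bmatrix}.
\]
They are determined for all $t\ge0$ by $X=Z(0)\in\Omega^N$, and are recorded on an interval $[0,T]$.

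A \emph{controller of gain at most $L$} is a function $\widehat\kappa:[0,T]\times\R^n\to\R$ that is measurable in $t$, is $L$-Lipschitz in $z$, and has $\widehat\kappa(\cdot,0)$ bounded. Since the plant is known, stabilization alone needs no demonstrations. The following property ties the controller to them.

\begin{definition}
A controller \emph{follows the demonstrations with constant $C>0$} if, for all $0\le s\le t\le T$, every solution of \eqref{eq:plant} with $v=\widehat\kappa(t,z)$ satisfies:
\[
z(s)\in\conv\{0,z^1(s),\dots,z^N(s)\}\quad\Longrightarrow\quad z(t)\in\{Z(t)\zeta:\|\zeta\|\le C\}.
\]
\end{definition}

The closed-loop controller $v=V(t)Z^{-1}(t)z$ of \cite{SPFT} keeps $\zeta$ constant, so it follows with $C=1$ whenever it is defined. So does any controller that keeps the state in the moving convex hull. Allowing every starting time $s$ expresses that the controller acts in closed loop: the guarantee survives a displacement of the state within the hull.

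\begin{definition}
The tuple $X\in\Omega^N$ is \emph{admissible} if it has rank $n$ and there are $C,L>0$ such that, for every $T>0$, some controller of gain at most $L$ follows the demonstrations on $[0,T]$ with constant $C$.
\end{definition}

The constants may depend on $X$ and $\kappa$. The controller may be nonlinear and may depend in any way on $X$, $\kappa$, and $T$. Our goal is to find the values of $M$ for which almost every $X$ is admissible.

\section{Learning a stabilizing controller with bounded gain}

Here, we define the threshold and show that it is sufficient. Necessity is proved in Section~\ref{sec:lower}.

\subsection{Normal form of the expert}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A+B\,D\kappa(0)$. We use the smooth Poincar\'e--Dulac theorem \cite{Sternberg,Chen}: near an equilibrium with Hurwitz linearization, a smooth vector field takes a polynomial form $\dot w=G(w)$ in suitable smooth coordinates centered there, where $G_i$ contains only monomials $w^\alpha$ with $\alpha\cdot\lambda=\lambda_i$ and the linear part is in Jordan form. Coordinates belonging to nonreal eigenvalues come in complex conjugate pairs. We fix such coordinates for the expert's closed loop.

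We call $\mu_\alpha=\alpha\cdot\lambda$ the \emph{exponent} of $w^\alpha$, and $-\re\mu_\alpha$ the \emph{rate} of $w^\alpha$ and of $\mu_\alpha$. Rates grade the ring of real-valued polynomials. A polynomial is \emph{homogeneous} if all its monomials have the same rate, and its \emph{weighted degree} is the largest rate that occurs in it.

Let $\cL$ be the Lie derivative along $G$. It preserves the finite-dimensional span of the monomials with a given exponent $\mu$. Its only eigenvalue there is $\mu$, because the nonlinear terms of $G$ raise the ordinary degree. On homogeneous polynomials of rate $b$ we therefore have a decomposition into commuting operators:
\[
\cL=-bI+\cS+\cN,\qquad \cS w^\alpha=\mathrm{i}(\im\mu_\alpha)w^\alpha,\qquad \cN\text{ nilpotent}.
\]

Let $R=\max_i(-\re\lambda_i)$, and let $\cF$ be the space of real-valued polynomials of weighted degree at most $R$ with no constant term. Along solutions,
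\begin{equation}\label{eq:koopman}
f(w(t))=(e^{t\cL}f)(w(0)),\qquad f\in\cF .
\end{equation}
Since $\cF$ contains the linear functions, $G$ is complete. Flowing forward with the expert and backward with $G$ extends the coordinates to a local diffeomorphism $w:\Omega\to\R^n$ that maps solutions to solutions.

Let $h\in\cF$ be the part of rate at most $R$ of the Taylor series of $z_1$ in $w$. The corresponding part of $z_k$ is $\cL^{k-1}h$. In particular, the linear parts of $h,\dots,\cL^{n-1}h$ form a basis of the linear functions. Define:
\[
\cH=\operatorname{span}\{\cL^kh:k\ge0\},\qquad E=\operatorname{span}\{h,\dots,\cL^{n-1}h\}.
\]
Being $\cL$-invariant, $\cH$ contains the homogeneous components of its elements and is invariant under $\cS$ and $\cN$.

List the eigenvalues of $\cL$ on $\cH$, with multiplicity, by increasing rate, and let $\rho$ be the rate of the $n$th. Split $\cH=\cH_-\oplus\cH_0\oplus\cH_+$ into the parts of rate less than, equal to, and greater than $\rho$. Let $h_0$ be the component of $h$ in $\cH_0$, let $\pi$ be the characteristic polynomial of $\cL$ on $\cH_-$, and put $r=n-\dim\cH_-$. Then $1\le r\le\dim\cH_0$. The vector $\pi(\cL)h_0$ is cyclic for $\cH_0$, so the space:
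\[
W_0=\{q(\cL)\pi(\cL)h_0:\deg q<r\}
\]
has dimension $r$. The limit $W=\lim_{t\to\infty}e^{t\cN}W_0$ exists, since the Pl\"ucker coordinates of $e^{t\cN}W_0$ are polynomials in $t$.

Let $\Theta$ be the closure of the group $\{e^{t\cS}\}_{t\in\R}$ acting on $\cH$. It is a torus and a real algebraic set, and every half-line of times gives a dense subset of it. We fix a $\Theta$-invariant inner product on $\cH$.

\begin{definition}
For $\theta\in\Theta$, let $E_\theta=\cH_-\oplus\theta W$, and let $\Gamma=\bigcup_{\theta\in\Theta}E_\theta$. The \emph{threshold} of the expert is:
\[
M(\kappa)=1+\max\{n+1,\ \dim\Gamma\}.
\]
\end{definition}

The set $\Gamma$ is a semialgebraic cone, swept out by $n$-dimensional spaces of polynomials. If $\kappa$ is linear near the origin, then $\dim\cH=n$. Hence $\dim\Gamma>n$ implies that $\kappa$ is nonlinear.

\subsection{Expert demonstrations}
The next lemma says that the rows of $Z(t)$ eventually behave like samples of polynomials in $\Gamma$. For $f\in\cH$ and $p\in\R^n$, define:
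\[
\ev_Xf=\big(f(w(z^i(0)))\big)_{i=1}^N,\qquad Q_tp=e^{t\cL}\sum_{k=1}^np_k\cL^{k-1}h .
\]
Thus $\ev_Xf$ is a row vector and $Q_t$ is an isomorphism from $\R^n$ onto $e^{t\cL}E$.

\begin{lemma}\label{lem:asym}
As $t\to\infty$, the distance between $e^{t\cL}E$ and $E_{\theta(t)}$, where $\theta(t)=e^{t\cS}$, tends to zero. Moreover, for fixed $X\in\Omega^N$ and uniformly in $p$:
\begin{equation}\label{eq:asym}
\begin{aligned}
p^TZ(t)&=\ev_X(Q_tp)+o(\|Q_tp\|),\\
p^T\dot Z(t)&=\ev_X(\cL Q_tp)+o(\|Q_tp\|).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The projection $E\to\cH_-$ is onto. Its kernel is $\{q(\cL)\pi(\cL)h:\deg q<r\}$, which projects isomorphically onto $W_0$. Hence $E$ is the direct sum of the graphs of two linear maps $a:\cH_-\to\cH_0\oplus\cH_+$ and $b:W_0\to\cH_+$. Applying $e^{t\cL}$ replaces them with $e^{t\cL}ae^{-t\cL}$ on $\cH_-$ and $e^{t\cL}be^{-t\cL}$ on $e^{t\cL}W_0$. The norms of these maps tend to zero, because $a$ and $b$ strictly increase rates. Since $e^{t\cL}W_0=\theta(t)e^{t\cN}W_0$ and $\theta(t)$ is an isometry, the first claim follows.

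For $0\le k\le n$, the $k$th time derivative of $z_1$ differs from $\cL^kh$ by a smooth function of $w$ whose Taylor series has only monomials of rate greater than $R$. By \eqref{eq:koopman}, $w_i(t)=O(t^me^{t\re\lambda_i})$ for some $m$. Taylor's formula shows that the difference is $O(e^{-(R+2\varepsilon)t})$ along each demonstration, for some $\varepsilon>0$. On the other hand, $\|Q_tp\|\ge ce^{-(R+\varepsilon)t}\|p\|$ for some $c>0$, because all rates in $\cH$ are at most $R$. Together with \eqref{eq:koopman}, this gives \eqref{eq:asym}.
\end{proof}

\subsection{Constructing the learned controller}
We use all the demonstrations at once, by regressing their inputs on their states:
\begin{equation}\label{eq:ls}
v=K(t)z,\qquad K(t)=V(t)Z^+(t),\qquad 0\le t\le T .
\end{equation}
The controller is then repeated with period $T$. For $N=n$ it is the controller of \cite{SPFT}.

\begin{lemma}\label{lem:ls}
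Suppose that $Z(t)$ has rank $n$ on $[0,T]$.
\begin{enumerate}
\item[(a)] The controller \eqref{eq:ls} follows the demonstrations with $C=1$, and its solutions satisfy $\|z(T)\|\le\|Z(T)\|\,\|Z^+(0)\|\,\|z(0)\|$.
\item[(b)] If $\|p^T\dot Z(t)\|\le c\|p^TZ(t)\|$ for all $p\in\R^n$, then $\|K(t)\|\le(1+c)^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\dot Z=AZ+BV$, the closed-loop matrix is $F=A+BK=\dot ZZ^+$. The matrix $P=ZZ^T$ satisfies $FP=\dot ZZ^T$, so $\dot P=FP+PF^T$. It follows that $z^TP^{-1}z=\|Z^+z\|^2$ is constant along solutions of $\dot z=Fz$. This quantity is at most $1$ on the convex hull of the demonstrations, and $z=Z(Z^+z)$. This proves (a).

The inequality in (b) extends to complex $p$. If $p\ne0$ and $p^TF=\mu p^T$, then $\mu p^TZ=p^T\dot ZZ^+Z$. As $Z^+Z$ is an orthogonal projection, $|\mu|\le c$. Now $F$ is a companion matrix, so the entries of $K$ are, up to sign, the elementary symmetric functions of its eigenvalues. This proves (b).
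\end{proof}

\subsection{Stability and gain of the learned controller}

\begin{theorem}\label{th:upper}
Let $\kappa$ be an expert.
\begin{enumerate}
\item[(a)] If $M\ge n+2$, then for almost every $X\in\Omega^N$ the matrix $Z(t)$ has rank $n$ for all $t\ge0$. For such $X$ and all sufficiently large $T$, the periodic controller \eqref{eq:ls} exponentially stabilizes \eqref{eq:plant}.
\item[(b)] If $M\ge M(\kappa)$, then for almost every $X\in\Omega^N$ we also have $\sup_{t\ge0}\|K(t)\|<\infty$. In particular, $X$ is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The map $(t,X)\mapsto Z(t)$ is a submersion, since the flow is a local diffeomorphism. Matrices of rank $k<n$ form a manifold of codimension $(n-k)(N-k)\ge2$. Its preimage has dimension at most $nN-1$, so it projects to a null set of tuples $X$. Stability follows from Lemma~\ref{lem:ls}(a), because $Z(T)\to0$.

(b) Consider the semialgebraic set of all $(f,y_1,\dots,y_N)\in\Gamma\times(\R^n)^N$ with $\|f\|=1$ and $f(y_1)=\dots=f(y_N)=0$. Since $N\ge\dim\Gamma$, its dimension is at most:
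\[
\dim\Gamma-1+N(n-1)<nN .
\]
Its projection to $(\R^n)^N$ is therefore null. As $w$ is a local diffeomorphism, for almost every $X$ the map $\ev_X$ is injective on every $E_\theta$. Compactness of $\Theta$ and Lemma~\ref{lem:asym} then give $c_1,c_2>0$ such that, for all large $t$ and all $p$:
\[
\|p^TZ(t)\|\ge c_1\|Q_tp\|,\qquad\|p^T\dot Z(t)\|\le c_2\|Q_tp\| .
\]
Lemma~\ref{lem:ls}(b) bounds $K(t)$ for large $t$. By (a), $K$ is continuous on $[0,\infty)$ for almost every $X$, so it is bounded.
\end{proof}

\section{Learning from fewer expert demonstrations}\label{sec:lower}

We now show that no controller improves on Theorem~\ref{th:upper}(b).

\subsection{Preliminaries}
Let $J_X(\theta)$ be the factor by which $\ev_X$ multiplies $n$-dimensional volume on $E_\theta$. It is continuous in $\theta$, and it vanishes exactly when $\ev_X$ is not injective on $E_\theta$.

\begin{lemma}\label{lem:volume}
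If $X$ is admissible, then $Z(t)$ has rank $n$ for all $t\ge0$, and $J_X$ vanishes either everywhere or nowhere on $\Theta$.
\end{lemma}

\begin{proof}
Let $\nu(t)=\det(Z(t)Z^T(t))^{1/2}$. By the Cauchy--Binet formula, the convex hull of the demonstrations at time $t$ contains a simplex of volume at least $\nu(t)/\big(n!\binom Nn^{1/2}\big)$. The closed-loop vector field is $(1+L)$-Lipschitz, so its flow over a time $\tau$ multiplies volumes by at least $e^{-n(1+L)\tau}$. The image of the hull lies in $\{Z(t+\tau)\zeta:\|\zeta\|\le C\}$, whose volume is $C^n\nu(t+\tau)$ times that of the unit ball of $\R^n$. Hence there is $c>0$ such that:
\begin{equation}\label{eq:volume}
\nu(t+\tau)\ge c\,e^{-n(1+L)\tau}\nu(t)\qquad\text{for all }t,\tau\ge0 .
\end{equation}
Taking $t=0$ proves the first claim.

Let $\nu_0(t)$ be the factor by which $Q_t$ multiplies volume. Lemma~\ref{lem:asym} gives $\nu(t)/\nu_0(t)=J_X(\theta(t))+o(1)$. Also $\nu_0(t+\tau)\le\|e^{\tau\cL}\|^n\nu_0(t)$. Every $\theta\in\Theta$ is a limit of $\theta(t_k)$ with $t_k\to\infty$, so \eqref{eq:volume} yields constants $c_\tau>0$ with:
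\[
J_X(\theta e^{\tau\cS})\ge c_\tau J_X(\theta)\qquad\text{for all }\theta\in\Theta,\ \tau\ge0 .
\]
If $J_X(\theta')=0$, then $J_X$ vanishes on the dense set $\{\theta'e^{-\tau\cS}:\tau\ge0\}$, and so everywhere.
\end{proof}

It remains to make $J_X$ vanish for an open set of tuples. Counting dimensions is not enough, since we need \emph{real} zeros of a polynomial in $\Gamma$ that impose independent conditions. The next lemma provides them.

\begin{lemma}\label{lem:zeros}
Let $\psi_0\in\cH_0$ satisfy $\cS\psi_0\ne0$. There is $g\in\cH_-$ such that $\psi=g+\psi_0$ has the following property. If a real polynomial $f$ of weighted degree at most $\rho$ vanishes at all zeros of $\psi$ in some neighborhood of the origin, then $f\in\R\psi$.
\end{lemma}

\begin{proof}
We first choose $g$ so that $\psi$ is irreducible over $\R$ and has a nonzero linear part. Note that $\psi_0$ involves a nonreal coordinate.

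Suppose that no nonreal $\lambda_i$ has rate less than $\rho$. A monomial of rate $\rho$ containing a nonreal coordinate is then equal to that coordinate. So $\psi_0$ is a nonzero linear form in the nonreal coordinates plus a polynomial in the real ones. It is irreducible, and we take $g=0$.

Suppose instead that some nonreal $\lambda_i$ has rate $b<\rho$. The linear forms of rate $b$ make up a space of dimension at least two. Each of them is the linear part of a homogeneous $g\in\cH_-$ of rate $b$, because the linear parts of $\cH$ include all linear forms. The nonlinear terms of $g$ involve only variables of smaller rate. So, if its linear part is nonzero, $g$ is irreducible and the quotient by $g$ is a graded polynomial ring in the remaining variables. There are infinitely many pairwise nonproportional such $g$, and we choose one that does not divide $\psi_0$.

The linear part of $\psi=g+\psi_0$ is nonzero, since $g$ and $\psi_0$ have different rates. In a factorization $\psi=f_1f_2$ we may thus assume $f_2(0)\ne0$. Modulo $g$, the product is nonzero and homogeneous of rate $\rho$, so both factors are homogeneous. Hence $f_2$ is constant modulo $g$, and $f_1$ has a nonzero component of rate $\rho$. Weighted degrees add, and that of $\psi$ is $\rho$. So $f_2$ is constant, and $\psi$ is irreducible.

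In either case, choose real coordinates $(\xi,\eta)\in\R\times\R^{n-1}$ with $\partial_\xi\psi(0)\ne0$. Near the origin, the zero set of $\psi$ is a graph over an open set of values of $\eta$. If $\psi$ did not divide $f$, Gauss's lemma would give polynomials $a_1,a_2$ such that $a_1\psi+a_2f$ is a nonzero polynomial in $\eta$ alone. It would vanish on an open set, which is impossible. So $\psi$ divides $f$, and comparing weighted degrees gives $f\in\R\psi$.
\end{proof}

\subsection{Optimality of the threshold}

\begin{theorem}\label{th:lower}
Let $\kappa$ be a nonlinear expert and let $n+1\le M<M(\kappa)$. For every neighborhood $U\subseteq\Omega$ of the origin, $U^N$ contains a nonempty open set of tuples of rank $n$ that are not admissible.
\end{theorem}

\begin{proof}
We may take $U$ to be an open ball centered at the origin. Tuples of rank $n$ are open and dense, so it suffices to find an open set of inadmissible tuples. By the definition of $M(\kappa)$, either $N=n$ or $n<N<\dim\Gamma$.

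\emph{Case $N=n$.} There are $x\in U$ not parallel to $B$ and $c\in(0,1)$ with $\kappa(cx)\ne c\kappa(x)$. Otherwise, letting $c\to0$ would give $\kappa(x)=D\kappa(0)x$ on a dense subset of $U$, and hence on $U$. Choose $x_3,\dots,x_n\in U$ that complete $x,B$ to a basis, and start the demonstrations at $x,cx,x_3,\dots,x_n$. Then $\det Z(0)=0$. Subtracting $c$ times the first column from the second gives:
\[
\frac{d}{dt}\Big|_{t=0}\det Z(t)=\big(\kappa(cx)-c\kappa(x)\big)\det\begin{bmatrix}x&B&x_3&\cdots&x_n\end{bmatrix}\ne0 .
\]
Move the initial states slightly backward along the flow. Now $\det Z$ changes sign at a positive time, and this persists for nearby tuples. By Lemma~\ref{lem:volume}, they are not admissible.

\emph{Case $n<N<\dim\Gamma$.} The cone $\Gamma$ is the image of the map:
\[
\gamma:\cH_-\times\Theta\times W\to\cH,\qquad\gamma(g,\theta,\psi_0)=g+\theta\psi_0 .
\]
The rank of its differential does not depend on $g$ or $\theta$. Hence there is $\psi_0\in W$ such that the space:
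\[
Y=\cH_-\oplus(W+\mathfrak t\,\psi_0)
\]
has dimension $\dim\Gamma$, where $\mathfrak t$ is the Lie algebra of $\Theta$. Since $\dim Y>n$, the vector $\psi_0$ is not fixed by $\Theta$, so $\cS\psi_0\ne0$. Let $\psi=g+\psi_0$ be given by Lemma~\ref{lem:zeros}.

All elements of $Y$ have weighted degree at most $\rho$. By that lemma, the evaluations at zeros of $\psi$ in $w(U)$, viewed as functionals on $Y$, have common kernel $\R\psi$. They therefore span a space of dimension $\dim\Gamma-1\ge N$. Choosing $N$ independent ones gives $X_0\in U^N$ such that $\ev_{X_0}\psi=0$ and $\ev_{X_0}:Y\to\R^N$ is onto.

Thus $\ev_{X_0}\circ\,\gamma$ vanishes at $(g,I,\psi_0)$ and is a submersion there. By the implicit function theorem, for every $X$ near $X_0$ the map $\ev_X$ annihilates an element of $\Gamma$ near $\psi\ne0$. So $J_X$ has a zero. On the other hand, $J_X(I)\ne0$ for an open dense set of $X$, because $n$ independent polynomials have independent values at an open dense set of $N$-tuples of points. By Lemma~\ref{lem:volume}, the tuples with both properties are not admissible.
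\end{proof}

\begin{remark}
If the initial states are drawn from a density that is positive near the origin, then below the threshold admissibility fails with positive probability. We do not claim that it fails for every tuple. For $M\ge n+2$, the obstruction concerns uniformity in $T$: by Theorem~\ref{th:upper}(a), a finite gain almost surely suffices for each fixed $T$.
\end{remark}

\section{The threshold as a function of the number of states}

\subsection{Arbitrary experts}
The excess of $\dim\Gamma$ over $n$ is governed by the frequencies present at the rate $\rho$.

\begin{lemma}\label{lem:freq}
Let $d$ be the dimension over $\Q$ of the span of the imaginary parts of the eigenvalues of $\cL$ on $\cH_0$. Then $\dim\Gamma\le n+d$. Equality holds if $r=1$ and $\cL$ is diagonalizable over $\mathbb C$.
\end{lemma}

\begin{proof}
By Kronecker's theorem, the restriction of $\Theta$ to $\cH_0$ is a torus of dimension $d$. Hence $\dim\Gamma\le\dim\cH_-+r+d=n+d$. Under the additional hypotheses, $W=W_0$ is spanned by a cyclic vector of $\cH_0$. An operator on $\cH_0$ that commutes with $\cL$ and fixes a cyclic vector is the identity, so the orbit of this vector has dimension $d$. The orbit lies on a sphere, so the cone over it has dimension $d+1$.
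\end{proof}

\begin{theorem}\label{th:worst}
For every $n\ge2$, the maximum of $M(\kappa)$ over all experts is $\lfloor3n/2\rfloor+1$. It is attained by a nonlinear, globally exponentially stabilizing expert.
\end{theorem}

\begin{proof}
There are at most $\lfloor n/2\rfloor$ pairs of nonreal $\lambda_i$, and their imaginary parts generate those of all exponents. Lemma~\ref{lem:freq} gives the upper bound. For $n=2$, every expert attains it.

For $n\ge3$ we build the expert from its normal form. Take a diagonal linear $G$ with distinct stable eigenvalues, and $h\in\cF$ whose linear coefficients are all nonzero. By the Vandermonde determinant, $z=H(w)=(h,\cL h,\dots,\cL^{n-1}h)$ is a local diffeomorphism. Then $\kappa=(\cL^nh)\circ H^{-1}$ is an expert with these $G$ and $h$. Let $d=\lfloor n/2\rfloor$, and let $\omega_1,\dots,\omega_d>0$ be linearly independent over $\Q$.

If $n=2d+1$, take a real coordinate $w_1$ with eigenvalue $-1$ and complex coordinates $u_j$ with eigenvalues $-n+\mathrm i\omega_j$. Put:
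\[
h=\sum_{k=1}^{n-1}w_1^k+\sum_{j=1}^d\re u_j .
\]
If $n=2d\ge4$, give $u_1$ the eigenvalue $-1+\mathrm i\omega_1$, and give $u_j$ the eigenvalue $-n+\mathrm i\omega_j$ for $j\ge2$. Put:
\[
h=|u_1|^2+\sum_{k=1}^{d-1}\re u_1^k+\re u_1^n+\sum_{j=2}^d\re u_j .
\]
In both cases the monomials of $h$ have distinct exponents, and these are the eigenvalues of $\cL$ on $\cH$. Exactly $n-1$ of them have rate less than $n$. The others have rate $n$, and their imaginary parts span a $\Q$-space of dimension $d$. Thus $r=1$, and $\dim\Gamma=n+d$ by Lemma~\ref{lem:freq}.

Finally, any expert can be made global without changing it near the origin. Multiply $\kappa(z)-D\kappa(0)z$ by a smooth cutoff that equals $1$ near the origin and is supported in a ball of radius $\varepsilon$. The result is $O(\varepsilon\|z\|)$, so for small $\varepsilon$ a quadratic Lyapunov function of the linearization proves global exponential stability.
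\end{proof}

\subsection{Generic experts}
The experts above have coinciding rates and many vanishing coefficients. We now exclude both features.

\begin{definition}
An expert is \emph{generic} if the following two conditions hold:
\begin{enumerate}
\item[$(G_1)$] the rates of the $\lambda_i$, taken once for each conjugate pair, are linearly independent over $\Q$, and so are the positive imaginary parts of the $\lambda_i$;
\item[$(G_2)$] every nonconstant monomial of rate at most $R$ occurs in $h$.
\end{enumerate}
\end{definition}

Condition $(G_1)$ holds for almost every stabilizing $D\kappa(0)$. It implies that distinct monomials have distinct exponents, so $G$ is linear and diagonal. Let $\chi$ be the characteristic polynomial of $A+B\,D\kappa(0)$, and let $\sum c_\alpha w^\alpha$ be the Taylor series of $z_1$. The closed-loop equation gives an identity of Taylor series:
\begin{equation}\label{eq:homological}
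\sum_\alpha\chi(\mu_\alpha)c_\alpha w^\alpha=\kappa(z)-D\kappa(0)z .
\end{equation}
For $|\alpha|\ge2$ we have $\chi(\mu_\alpha)\ne0$. Solving degree by degree expresses $c_\alpha$ as a nonzero linear function of the Taylor coefficients of $\kappa$ of degree $|\alpha|$, plus a polynomial in the nonlinear coefficients of lower degree. So, for a fixed linear part, $(G_2)$ excludes only a null set of finitely many Taylor coefficients. For a generic expert, $\cH=\cF$.

Independent frequencies can still share a rate. If $u_1,\dots,u_d$ are complex coordinates with rates $b_j$ and frequencies $\omega_j$, consider the $2^d$ \emph{full products}, which contain one of $u_j,\bar u_j$ for each $j$. They all have rate $\sum_jb_j$, and their frequencies are $\pm\omega_1\pm\dots\pm\omega_d$. The question is how early they can appear in the list of exponents.

Let $\sigma(d)$ be the minimum, over all $\Q$-independent $b_1,\dots,b_d>0$, of the number of nonconstant monomials in $u_1,\bar u_1,\dots,u_d,\bar u_d$ of rate less than $\sum_jb_j$. Note that $\sigma(1)=0$. Define:
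\[
d_n=\max\{d\ge1:\sigma(d)<n\}.
\]

\begin{theorem}\label{th:generic}
For every $n\ge2$, the maximum of $M(\kappa)$ over generic experts is $n+1+d_n$. It is attained by every generic expert whose spectrum lies in a certain nonempty open set. Moreover, $d_n=1$ if and only if $n\le7$, and:
\[
d_n=\log_{27/4}n+O(\log\log n).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} By $(G_1)$, all monomials of rate $\rho$ involve the same conjugate pairs of coordinates, say $d$ pairs with rates $b_1,\dots,b_d$. Lemma~\ref{lem:freq} gives $\dim\Gamma\le n+d$. If $d\ge1$, then $\rho\ge\sum_jb_j$. Since $\cH=\cF$, this gives $\sigma(d)\le\dim\cH_-<n$. Hence $d\le d_n$ and $M(\kappa)\le n+1+d_n$.

\emph{Lower bound.} If $d_n=1$ there is nothing to prove, so let $d=d_n\ge2$. Take $d$ conjugate pairs of eigenvalues whose rates attain $\sigma(d)$, and put $\beta=\sum_jb_j$. Add $n-1-\sigma(d)$ real eigenvalues with distinct rates in $(\beta-\min_jb_j,\beta)$. Since $\sigma(d)\ge2d$, this uses at most $n-1$ eigenvalues. Take the remaining ones to be real and distinct, with rates greater than $\beta$. In particular, $R>\beta$.

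We have $\beta-\min_jb_j\ge\beta/2$, so every nonlinear monomial containing a real coordinate has rate greater than $\beta$. Therefore exactly $n-1$ nonconstant monomials have rate less than $\beta$, and those of rate $\beta$ are the full products. Both statements persist, with $\beta=\sum_jb_j$, under small changes of the spectrum. For a generic expert with such a spectrum, $\rho=\beta$ and $r=1$. The frequencies $\pm\omega_1\pm\dots\pm\omega_d$ span a $\Q$-space of dimension $d$, so Lemma~\ref{lem:freq} gives $\dim\Gamma=n+d$.

\emph{Size of $d_n$.} Let $d\ge2$ and order the rates so that $b_1<b_2$. The seven monomials $u_1,\bar u_1,u_2,\bar u_2,u_1^2,u_1\bar u_1,\bar u_1^2$ have rate less than $\sum_jb_j$. If $d=2$ and $b_2<2b_1$, there are no others. So $\sigma(d)\ge\sigma(2)=7$, which proves the claim about $n\le7$. Next we show:
\begin{equation}\label{eq:count}
\frac1d\left(\binom{3d-1}{d}-2^d\right)\le\sigma(d)\le\binom{3d}{d}.
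\end{equation}
For the right inequality, choose all $b_j\in(1,1+1/d)$. A monomial of rate less than $\sum_jb_j$ then has degree at most $d$, and there are $\binom{3d}d$ such monomials in $2d$ variables.

For the left inequality, let the cyclic group of order $d$ shift the indices $j$ in the $\binom{3d-1}d$ monomials of degree $d$. The average rate over each orbit is $\sum_jb_j$. By independence, only the $2^d$ full products have exactly this rate, and they are permuted among themselves. Every other orbit therefore contains a monomial of smaller rate.

By Stirling's formula, for large $d$ both sides of \eqref{eq:count} equal $(27/4)^dd^{O(1)}$. This gives the estimate for $d_n$.
\end{proof}

\section{An example with almost sure failure}

Theorem~\ref{th:lower} gives failure with positive probability. For the affine independence hypothesis of \cite{SPFT}, failure can be almost sure, however many demonstrations are available to choose from.

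\begin{theorem}\label{th:as}
Let $n\ge3$, $0<2a<b<3a$, and $\omega>0$. Suppose the eigenvalues of $A+B\,D\kappa(0)$ are $-a$, the pair $-b\pm\mathrm i\omega$, and $n-3$ distinct real numbers in $(-b,-2a)$. Suppose also that $D^2\kappa(0)[e,e]\ne0$, where $e$ is an eigenvector for $-a$. Then, for every $M\ge n+1$ and almost every $X\in\Omega^N$, every $n+1$ of the $M$ demonstrations are affinely dependent at arbitrarily large times.
\end{theorem}

\begin{proof}
Let $w_1$ and $u$ be the coordinates for $-a$ and $-b+\mathrm i\omega$. The only nonlinear monomial of rate at most $R=b$ is $w_1^2$. Its exponent is not an eigenvalue, so $G$ is linear and diagonal and \eqref{eq:homological} applies. It shows that $w_1^2$ occurs in $h$, because $D^2\kappa(0)[e,e]\ne0$. Every linear monomial occurs too, because the linear parts of $\cH$ include all linear forms. Hence $\rho=b$, the space $\cH_-$ has a basis $f_1,\dots,f_{n-1}$ consisting of $w_1^2$ and the real coordinates, and $W=\R\cdot\re(cu)$ for some complex $c\ne0$.

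Together with $f_n=\re(ce^{\mathrm i\omega t}u)$, these functions form a basis of $E_{\theta(t)}$. By Lemma~\ref{lem:asym}, for large $t$ the orthogonal projection from $e^{t\cL}E$ to $E_{\theta(t)}$ is invertible. Pulling the basis back through this projection and $Q_t$ gives a continuous basis $p_1(t),\dots,p_n(t)$ of $\R^n$ such that:
\[
p_k^T(t)z^i(t)=f_k(w(z^i(0)))+o(1).
\]
The same holds for the trivial demonstration, for which both sides vanish.

Fix $n+1$ demonstrations, and let $\delta(t)$ be the determinant of the matrix with columns $(1,z^i(t))$. Then:
\[
\det\begin{bmatrix}p_1(t)&\cdots&p_n(t)\end{bmatrix}\,\delta(t)=\re(c\,\Delta\,e^{\mathrm i\omega t})+o(1),
\]
where $\Delta$ is the determinant of the values of $1,f_1,\dots,f_{n-1},u$ at their initial states. These functions are linearly independent over $\mathbb C$, and all but the first vanish at the origin. So $\Delta\ne0$ for almost every $X$, whether or not the trivial demonstration is among those chosen. The right side then changes sign at arbitrarily large times, while the first factor on the left has constant sign. Hence $\delta$ has arbitrarily large zeros. There are finitely many choices of $n+1$ demonstrations, which completes the proof.
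\end{proof}

The hypotheses define a nonempty open set of pairs $(D\kappa(0),D^2\kappa(0))$. For the triple integrator, they are met by:
\[
\kappa(z)=-52z_1-46z_2-12z_3+\varepsilon(1-\cos z_1),\qquad\varepsilon\ne0,
\]
whose eigenvalues are $-2$ and $-5\pm\mathrm i$. For small $\varepsilon$ this expert is globally exponentially stabilizing. With four demonstrations, the matrix inverted by the closed-loop controller of \cite{SPFT} is almost surely singular infinitely often. With more, no simplex of the initial triangulation stays nondegenerate. Yet $M(\kappa)=5$, so with five demonstrations the controller \eqref{eq:ls} almost surely has bounded gain for all time.

\begin{remark}
Theorem~\ref{th:as} does not contradict \cite[Theorem 3.4]{SPFT}, which assumes affine independence on $[0,T]$. It shows that, for these experts, the assumption almost surely fails once $T$ is large. Some intermediate lengths may still work. The sampled controller of \cite{SPFT}, which runs in open loop between multiples of $T$, inverts only $Z(0)$ and is not affected.
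\end{remark}

\end{document}
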